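# The Cost of Rejecting Infeasible States in Quantized Distributed Online Projection-free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-free agent cannot project a quantized state back onto the constraint set. Algorithm Q-DOPFO of Zhang, Shi, Zhang, Lu and Yuan therefore discards an infeasible quantized state and transmits the exact one. We determine what this safeguard costs. It introduces a bias, and the stated regret bound for Q-DOPFO fails: the regret can be linear for one linear loss on a fixed triangle.

The true cost depends on the shape of the quantization error as well as its variance. Take step size $\alpha$ and an additive, even, log-concave error of size $\delta$ in dimension at least four. Once the network exceeds a fixed size, the worst-case cost per round has order $\min\{1,\delta/\sqrt\alpha\}$ if the error law is elliptical, and order $\min\{1,\delta/\alpha\}$ for every other law. Every dithered lattice quantizer belongs to the second class, and a fresh random rotation moves it to the first. Finally, one buffer vector per agent lowers the cost to $\delta$ for any quantizer with bounded error. This gives dynamic regret $\mathcal O(\sqrt{T(1+H_T)}+\sum_t\delta_t)$ on time-varying networks, where $H_T$ is the function variation.

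## I. INTRODUCTION

Frank–Wolfe methods are attractive for distributed online optimization because a linear minimization is often much cheaper than a projection [2], [3]. Their iterates stay feasible because they are convex combinations of feasible points. Quantized communication breaks this mechanism, since a rounded point may leave the constraint set.

For exact communication, the work [4] proved the dynamic regret bound $\mathcal O(\sqrt{T(1+H_T)}+D_T)$, where $H_T$ and $D_T$ are the function and gradient variations. The term $D_T$ was removed by Wan *et al.* [6] for one agent, and in [5] for networks with many oracle calls per round. Random quantization has been studied for consensus [7], distributed bandit optimization [8] and Frank–Wolfe with a central server [9]. Recent static-regret results under compression include [10], [11]. Membership queries were used for online optimization by Mhammedi [12]. To our knowledge, none of these works analyzes the rejection of infeasible messages.

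Zhang *et al.* [1] combined a random quantizer with a linear oracle in Algorithm Q-DOPFO. An agent tests its quantized state for feasibility and uses the exact state if the test fails. We call this step the *safeguard*. With $\delta_t$ the root-mean-square quantization error, Theorem 1 of [1] states the regret bound

$$\mathcal O\Big(\alpha T+\frac{1+H_T}{\alpha}+D_T+\sum_t\delta_t+\frac1\alpha\sum_t\delta_t^2\Big).\tag{1}$$

Its proof treats the error as having mean zero after the safeguard has acted (the identity $\mathbb E[\Upsilon_{i,t}]=0$ there). This need not hold once proposals are rejected. We ask: *for which quantizers does the bias of the safeguard accumulate, and by how much?*

We make three contributions. First, we classify additive quantizers with even log-concave error. For elliptical errors, rejection satisfies the same mean-square inequality as projection, up to a factor two in the noise term, on every convex set. For all other errors in dimension at least four, rejection and network averaging together create a persistent drift. We prove matching upper and lower regret bounds in both cases. Second, we show that (1) is false, both for these quantizers and for the probabilistic quantizer used in [1]. Third, we give a compensated safeguard, with the same number of messages and oracle calls, that attains (1) without the terms $D_T$ and $\alpha^{-1}\sum_t\delta_t^2$.

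Three ideas are borrowed. Lemma 2 is an integration by parts in the manner of Stein [17]. One step of Lemma 3 is Eaton's characterization of spherical laws [16], a relative of the Bertrand–Brunn characterization of ellipsoids. The buffer and the use of an auxiliary error-free sequence come from error feedback [18].

Section II sets up the problem, and Section III gives the algorithm and main results. Section IV treats the probabilistic quantizer, and Section V concludes. The lemmas are proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$. A bar denotes the average over agents, as in $\bar x_t=\frac1n\sum_i x_{i,t}$. The positive constants $c,C$ may change from line to line and never depend on $\alpha$ or $T$.

## II. PROBLEM FORMULATION

### A. The Optimization Problem

There are $n$ agents, who communicate in round $t$ through a doubly stochastic matrix $W_t$. Agent $i$ plays $x_{i,t}\in X\subset\mathbb R^d$ and has a loss $f_{i,t}$. The matrices and losses are fixed in advance. With $F_t=\sum_i f_{i,t}$, the dynamic regret of agent $j$ is

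$$\mathbf{Regret}^j(T)=\sum_{t=1}^T\Big(F_t(x_{j,t})-\min_X F_t\Big).$$

The function variation is $H_T=\sum_{t<T}f_t^{\sup}$, where $f_t^{\sup}=\max_i\max_X|f_{i,t+1}-f_{i,t}|$.

### B. Random Quantizer

**Definition 1.** A random quantizer $\mathsf Q_t$ has *accuracy* $\delta_t$ if $\mathbb E\,\mathsf Q_t(y)=y$ and $\mathbb E\|\mathsf Q_t(y)-y\|^2\le\delta_t^2$ for every input $y$ that occurs. Each call uses fresh randomness, and $\delta_t$ is nonincreasing.

The definition in [1] uses the relative bound $\epsilon_t\|y\|^2$, which gives $\delta_t=\mathcal O(\sqrt{\epsilon_t})$ on bounded inputs. In our lower bounds every input has norm at least one. Those examples therefore meet the definition in [1] with $\epsilon_t=\delta_t^2$, if shorter inputs are left unquantized.

**Definition 2.** The quantizer is *additive with law* $\mu$ if $\mathsf Q_t(y)=y+\delta_t\omega$, where $\omega\sim\mu$ is independent of $y$, $\mathbb E\omega=0$ and $\mathbb E\|\omega\|^2=1$. The law is *regular* if it has an even log-concave density. It is *elliptical* if $A\omega$ is rotation-invariant for some invertible matrix $A$.

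**Remark 1.** Additive quantizers are implemented with shared randomness. A subtractively dithered lattice quantizer has error uniform on a Voronoi cell [22]. The cell is a symmetric polytope, so this law is regular and, for $d\ge2$, not elliptical. A freshly rotated dithered lattice has rotation-invariant error [14]. There are also quantizers whose error is exactly Gaussian [13] or uniform on a ball [15].

### C. Some Assumptions

**Assumption 1.** The diagonal entries and all nonzero entries of $W_t$ are at least $\zeta>0$. For some integer $Q$ and every $k\ge0$, the union of the graphs of rounds $kQ+1,\dots,(k+1)Q$ is strongly connected.

**Assumption 2.** The set $X\subseteq\mathbb B(0,R)$ is convex and compact.

**Assumption 3.** Each $f_{i,t}$ is convex and differentiable. On $X$, its gradient is $G$-Lipschitz and has norm at most $L$.

By [19], Assumption 1 gives $\Gamma<\infty$ and $\sigma\in(0,1)$, depending only on $n,\zeta,Q$, such that

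$$\big|[W_tW_{t-1}\cdots W_l]_{ij}-1/n\big|\le\Gamma\sigma^{t-l},\qquad t\ge l.\tag{2}$$

## III. ALGORITHM DESIGN AND CONVERGENCE ANALYSIS

### A. Q-DOPFO and Its Compensated Variant

**Algorithm 1.** Choose $0<\alpha\le1$ and $x_{i,1}\in X$, and set $b_{i,1}=g_{i,0}=\hat g_{i,0}=0$. In round $t$, agent $i$ performs the following steps.

1. *Proposal:* $q_{i,t}=\mathsf Q_t(x_{i,t}-b_{i,t})$.
2. *Safeguard:* $y_{i,t}=q_{i,t}$ if $q_{i,t}\in X$, and $y_{i,t}=x_{i,t}$ otherwise. Put $e_{i,t}=y_{i,t}-x_{i,t}$.
3. *Consensus:* $\hat x_{i,t}=\sum_j[W_t]_{ij}\,y_{j,t}$.
4. *Tracking:* $g_{i,t}=\mathsf Q_t(\nabla f_{i,t}(\hat x_{i,t}))$ and $\hat g_{i,t}=\sum_j[W_t]_{ij}(\hat g_{j,t-1}+g_{j,t}-g_{j,t-1})$.
5. *Frank–Wolfe step:* $v_{i,t}\in\arg\min_{v\in X}\langle\hat g_{i,t},v\rangle$ and $x_{i,t+1}=(1-\alpha)\hat x_{i,t}+\alpha v_{i,t}$.
6. *Buffer:* $b_{i,t+1}=0$ in the **plain** variant, and $b_{i,t+1}=(1-\alpha)(b_{i,t}+e_{i,t})$ in the **compensated** variant.

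The oracle breaks ties by a fixed rule. The plain variant is exactly Q-DOPFO, and both variants keep every decision in $X$. As in [1], the tracking messages are real vectors. Our subject is the state channel.

### B. Main Convergence Results

We compare the states with an error-free sequence driven by the same oracle outputs:

$$z_{i,1}=x_{i,1},\qquad z_{i,t+1}=(1-\alpha)\sum_j[W_t]_{ij}z_{j,t}+\alpha v_{i,t}.$$

The point $z_{i,t}$ lies in $X$ and is determined before round $t$. Moreover,

$$x_{i,t+1}-z_{i,t+1}=(1-\alpha)\sum_j[W_t]_{ij}(y_{j,t}-z_{j,t}).\tag{3}$$

**Lemma 1.** Under Assumptions 1–3, both variants satisfy $\mathbb E\,\mathbf{Regret}^j(T)\le C\,\Xi$, where $C$ depends only on $n,\zeta,Q,R,L,G$ and

$$\Xi=\alpha T+\frac{1+H_T}\alpha+\sum_{t=1}^T\Big(\delta_t+\sum_i\mathbb E\|e_{i,t}\|+\mathbb E\|\bar x_t-\bar z_t\|\Big).$$

**Lemma 2.** Let $X$ be closed and convex, let $x,z\in X$, and let $\omega$ be rotation-invariant. Then $y=x+\omega\mathbf 1\{x+\omega\in X\}$ satisfies

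$$\mathbb E\|y-z\|^2\le\|x-z\|^2+2\,\mathbb E\|\omega\|^2 .$$

Projecting $x+\omega$ onto $X$ would give the same inequality with 1 in place of 2. The next lemma describes what happens without elliptical symmetry.

**Lemma 3.** Let $d\ge4$, and let $\mu$ be regular and not elliptical. There exist linear coordinates $x=(p,s)\in\mathbb R^{d-1}\times\mathbb R$, a convex body $P\subset\mathbb R^{d-1}$, a quadratic function $V$, and constants $\eta,n_0>0$ with the following property. Put $Z=P\times\mathbb R$ and $U(p,s)=s+V(p)$. For all $n\ge n_0$, all $x\in Z$ and independent $\omega_i\sim\mu$,

$$\mathbb E\,U\Big(x+\frac1n\sum_{i=1}^n\omega_i\mathbf 1\{x+\omega_i\in Z\}\Big)\ge U(x)+2\eta .$$

Since $V$ is bounded on $P$, repeated rejection and averaging carry the state along the cylinder at a positive mean speed.

**Theorem 1.** Under Assumptions 1–3,

$$\mathbb E\,\mathbf{Regret}^j(T)\le C\Big(\alpha T+\frac{1+H_T}{\alpha}+\sum_{t=1}^T\theta_t\Big),\tag{4}$$

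where we may take

- **(a)** $\theta_t=\delta_t/\alpha$ for the plain variant with any quantizer;
- **(b)** $\theta_t=\delta_t/\sqrt\alpha$ for the plain variant with an additive elliptical quantizer;
- **(c)** $\theta_t=\delta_t$ for the compensated variant, if $\|\mathsf Q_t(y)-y\|\le\delta_t$ always holds.

The constant depends only on $n,\zeta,Q,R,L,G$, on the condition number $\chi$ of $A$ in (b), and on an upper bound for $\delta_1$ in (c). In particular, it does not depend on $d$ or on the shape of $X$.

*Proof.* We use the following fact. Suppose $r_1=0$, $0\le r_t\le M$, and $\vartheta_t\ge0$ is nonincreasing. Then

$$r_{t+1}\le\max\{(1-\tfrac\alpha2)r_t,\ \vartheta_t\}\ \text{ for all }t\quad\Longrightarrow\quad\sum_{t\le T}r_t\le\sum_{t\le T}\vartheta_t+\frac{2M}\alpha.\tag{5}$$

Indeed, we may replace $\vartheta_t$ by $\min\{\vartheta_t,M\}$. The numbers $a_t=(r_t-\vartheta_t)_+$ then satisfy $a_1=0$ and $a_{t+1}\le(1-\alpha/2)a_t+\vartheta_t-\vartheta_{t+1}$. Summing gives $\sum_t a_t\le2M/\alpha$.

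(a) In the plain variant, $\mathbb E\|e_{i,t}\|\le\delta_t$. Let $r_t=\frac1n\sum_i\mathbb E\|x_{i,t}-z_{i,t}\|$. By (3), $r_{t+1}\le(1-\alpha)(r_t+\delta_t)$. Since $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$, (5) applies with $\vartheta_t=2\delta_t/\alpha$ and $M=2R$. As $\mathbb E\|\bar x_t-\bar z_t\|\le r_t$, Lemma 1 gives (4).

(b) Scale $A$ so that $\|x\|\le\|Ax\|\le\chi\|x\|$, and let $r_t^2=\frac1n\sum_i\mathbb E\|A(x_{i,t}-z_{i,t})\|^2$. Apply Lemma 2 to the set $AX$, conditionally on the past. With (3), Jensen's inequality and double stochasticity, this gives

$$r_{t+1}^2\le(1-\alpha)^2(r_t^2+2\chi^2\delta_t^2).$$

Hence (5) applies with $\vartheta_t=\chi\delta_t\sqrt{2/\alpha}$ and $M=2R\chi$. We conclude as in (a).

(c) If the proposal is accepted, then $b_{i,t}+e_{i,t}=q_{i,t}-(x_{i,t}-b_{i,t})$, which has norm at most $\delta_t$. If it is rejected, then $e_{i,t}=0$. In both cases

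$$\|b_{i,t+1}\|\le\max\{(1-\alpha)\|b_{i,t}\|,\delta_t\},\qquad\|e_{i,t}\|\le\|b_{i,t}\|+\delta_t.$$

Averaging (3) gives $\bar x_{t+1}-\bar z_{t+1}=(1-\alpha)(\bar x_t-\bar z_t+\bar e_t)$. This is also the recursion of $\bar b_t$, so $\bar x_t-\bar z_t=\bar b_t$. Apply (5) to $\|b_{i,t}\|$ with $\vartheta_t=\delta_t$ and $M=\delta_1$, and then apply Lemma 1. $\square$

The next theorem shows that (b) is sharp, and that (a) is sharp for the regular laws outside (b).

**Theorem 2.** Run the plain variant with $W_t=\frac1n\mathbf 1\mathbf 1^{\top}$ and an additive quantizer with regular law $\mu$ and constant accuracy $\delta$. There is $c=c(\mu,n)>0$ such that the following hold for $\alpha,\delta\le c$ and $T\ge1/\alpha$.

- **(a)** For every $d$ and $n$, there is an instance on a unit ball with $\mathbb E\,\mathbf{Regret}^j(T)\ge cT\min\{1,\delta/\sqrt\alpha\}$.
- **(b)** If $d\ge4$, $\mu$ is not elliptical and $n\ge n_0(\mu)$, there is an instance on a convex body depending on $\mu$ and $\delta$ with $\mathbb E\,\mathbf{Regret}^j(T)\ge cT\min\{1,\delta/\alpha\}$.

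In both instances $X\subset\{1\le\|x\|\le5\}$, and all $f_{i,t}$ equal one linear function with unit gradient.

*Proof.* Start all agents at the same point. They then share the same tracker and the same state $x_t$, and

$$\hat x_t=x_t+\frac\delta n\sum_i\omega_{i,t}\mathbf 1\{x_t+\delta\omega_{i,t}\in X\},\qquad x_{t+1}=(1-\alpha)\hat x_t+\alpha v_t .$$

We use only that $v_t\in X$, so the position of $X$ is irrelevant. Our sets have diameter at most 2 and can be translated into the stated region.

In each part we find numbers $m_t\ge0$ such that the expected regret in round $t$ is at least $cm_t$. With $S=\sum_{t\le T}m_t$ and a suitable $\lambda$, we prove

$$t\le C+\frac C\lambda\Big(S+\frac{m_t}\alpha\Big)\qquad\text{for all }t\le T.\tag{6}$$

Averaging (6) over $t$ and using $\alpha T\ge1$ gives $T/2\le C+2CS/\lambda$. Since $T\ge1/\alpha$ is large, $S\ge c\lambda T$, as required.

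(a) Let $X=\mathbb B(0,1)$, $h_t=1-\|x_t\|^2$, $\hat h_t=1-\|\hat x_t\|^2$ and $m_t=\mathbb Eh_t$. A linear loss with unit gradient exceeds its minimum by at least $1-\|x_t\|\ge h_t/2$. Put $\lambda=\min\{c_1,\delta/\sqrt\alpha\}$, with $c_1\le3/4$ to be chosen. We take $\delta\le c_1$, so that $\delta\le\lambda$. Let $\psi(h)=\sqrt{\lambda^2+h^2}$, which is convex and has $0\le\psi'\le1$ for $h\ge0$.

Condition on $x_t=x$. If $\langle x,\omega\rangle>0$ and $x+\delta\omega\in X$, then $x-\delta\omega\in X$. Since $\mu$ is even, $\mathbb E\langle x,\hat x_t-x\rangle\le0$, and hence $\mathbb E\hat h_t\ge h_t-\delta^2$.

Choose $r>0$ such that the density is bounded below on $\mathbb B(0,3r)$. Suppose $h_t\le\lambda$, so that $\|x\|\ge1/2$. With probability at least $c$, all $\omega_{i,t}$ lie in $\mathbb B(-2rx/\|x\|,r)$. For small $\delta$, all of them are then accepted and $\hat h_t-h_t\in[r\delta/2,6r\delta]$. Also $\psi''\ge c/\lambda$ on $[0,(1+6r)\lambda]$. The Taylor remainder of $\psi$ is therefore at least $c\delta^2/\lambda$ on this event, and it is always nonnegative. Thus, for some $c_2$ independent of $c_1$,

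$$\mathbb E\psi(\hat h_t)-\psi(h_t)\ge-\delta^2+\frac{c_2\delta^2}{\lambda}\mathbf 1\{h_t\le\lambda\}\ge\frac{c_2\delta^2}\lambda\Big(\frac12-\frac{h_t}\lambda\Big),$$

where we have now fixed $c_1\le c_2/2$.

By concavity, $h_{t+1}\ge(1-\alpha)\hat h_t$. For $\alpha\le1/2$ this gives $\psi(h_{t+1})\ge\psi(\hat h_t)-2\alpha h_{t+1}$. Summing over the rounds before $t$ and using $\lambda\le\psi(h)\le\lambda+h$, we obtain

$$m_t\ge\frac{c_2\delta^2}{2\lambda}(t-1)-\Big(\frac{c_2\delta^2}{\lambda^2}+2\alpha\Big)S .$$

Since $\lambda^2\le\delta^2/\alpha$, this implies (6).

(b) Take the data of Lemma 3. After rescaling $s$ and $U$, we may assume that the axis vector of $Z$ has unit length. Let $X=\delta\,(P\times[0,1/\delta])$, and let the loss be a positive multiple of $s$. We measure points in units of $\delta$, writing $x_t/\delta=(p_t,s_t)$ and $\hat x_t/\delta=(\hat p_t,\hat s_t)$. Put $m_t=\delta\,\mathbb Es_t$ and $\lambda=\min\{1,\delta/\alpha\}$.

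The function $U$ is Lipschitz on $Z$. If $s_0\le s_t\le1/\delta-s_0$, the ends of the cylinder affect only proposals with $|\omega_s|>s_0$. Fix $s_0$ so large that these change the expectation in Lemma 3 by at most $\eta$. In this range, the consensus step raises $U$ by at least $\eta$ in expectation.

Now let $s_t\le s_0$. Choose $r$ such that the density is bounded below on $\{\|\omega_p\|\le r,\ |\omega_s|\le r\}$. For a small fixed $\varepsilon>0$, consider the event that every $\omega_{i,t}$ lies in $\varepsilon(P-p_t)\times[r/2,r]$. Its probability is at least some $q>0$, uniformly in $p_t$. On this event all proposals are accepted, and $U$ rises by at least $r/4$.

Choose $\kappa>0$ with $qe^{\kappa r/4}\ge2$. Let $\Phi(y)=e^{\kappa y}$ for $y\le s_0+\max_PV+r$, continued by its tangent line. Then $\Phi$ is positive, increasing, convex and Lipschitz. Put $\Psi=\Phi\circ U$. The conditional expected increase of $\Psi$ in the consensus step is bounded below as follows.

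- If $s_t\le s_0$, the expected value of $\Psi$ at least doubles, so the increase is at least $\Phi(\min_PV)$.
- If $s_0<s_t\le1/(2\delta)$, convexity gives an increase of at least $\eta\,\Phi'(\min_PV)$.
- If $s_t>1/(2\delta)$, the Lipschitz property gives an increase of at least $-C$.

In all cases the increase is at least $c-C\delta s_t$.

The Frank–Wolfe step moves $p$ by at most $C\alpha$ and satisfies $s_{t+1}\ge(1-\alpha)\hat s_t$. It therefore lowers $\Psi$ by at most $C\alpha(1+s_{t+1})$. Since $0\le\Psi\le C(1+s)$, summation yields

$$C\Big(1+\frac{m_t}\delta\Big)\ge(c-C\alpha)(t-1)-C\Big(1+\frac\alpha\delta\Big)S .$$

For small $\alpha$, this implies (6). $\square$

**Corollary 1.** In the setting of Theorem 2, let $d\ge4$, $\delta\ge\alpha^{3/2}$ and $T\ge\alpha^{-2}$. If $\mu$ is not elliptical, let $n\ge n_0(\mu)$. Over all instances with $R=5$, $L=G=1$ and $H_T=0$,

$$\sup\frac{\mathbb E\,\mathbf{Regret}^j(T)}T=\begin{cases}\Theta(\min\{1,\delta/\sqrt\alpha\}),&\mu\text{ elliptical},\\ \Theta(\min\{1,\delta/\alpha\}),&\text{otherwise},\end{cases}$$

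with constants depending only on $\mu$ and $n$.

*Proof.* Here $\alpha T+1/\alpha\le2T\delta/\sqrt\alpha$, and the regret never exceeds $2nLRT$. Combine Theorems 1 and 2. $\square$

**Remark 2.** For $\alpha=\delta=T^{-1/2}$ and a fixed loss, (1) predicts regret $\mathcal O(\sqrt T)$. The true worst case is $\Theta(T^{3/4})$ for elliptical laws and $\Theta(T)$ for the others. The table lists two further consequences of Theorem 1. Its middle column takes $\alpha=T^{-\gamma}$ with $0<\gamma<1$ and $\delta_t^2=\mathcal O(t^{-\xi})$, as in [1]. Its last column takes $\alpha=\sqrt{(1+H_T)/T}\le1$ and constant $\delta$.

| Variant and quantizer | $\sum_t\theta_t=o(T)$ when | Regret $\mathcal O(\sqrt{T(1+H_T)})$ when |
|---|---|---|
| Plain, arbitrary | $\xi>2\gamma$ | $\delta\le\alpha^2$ |
| Plain, elliptical | $\xi>\gamma$ | $\delta\le\alpha^{3/2}$ |
| Compensated, bounded error | $\xi>0$ | $\delta\le\alpha$ |

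**Remark 3.** The drift in Lemma 3 is a network effect. For one agent and an even law, the safeguard is a Metropolis step, as in the ball walk [20]. It is reversible for the uniform measure and has no stationary drift. Averaging pulls the agents away from the uniform distribution on the cross-section, and a non-elliptical error converts this into axial motion.

It is suggested in [1] that rejections are only occasional. For Gaussian errors this can be proved, and the algorithm need not know an interior point of $X$.

**Proposition 1.** Run the plain variant with $\mu=\mathcal N(0,I/d)$, $\alpha\le1/2$, $\delta_t=\delta\le R\sqrt\alpha$ and $T\ge1/\alpha$. Suppose Assumption 2 holds and $X$ contains a ball of radius $r$. Then the expected fraction of rejected proposals is at most $C\sqrt\alpha$, where $C$ depends only on $d$ and $R/r$.

The proof is in Appendix D.

## IV. AN EXAMPLE

In place of a simulation, we analyze one instance with the probabilistic quantizer of [1]. For an integer level $k_t$, this quantizer rounds each coordinate without bias to one of the two adjacent multiples of $1/k_t$. It has accuracy $\delta_t=\sqrt d/(2k_t)$. It is not additive, so Theorem 2 does not cover it. Let

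$$x^\circ=(1,0),\qquad X=x^\circ+\operatorname{conv}\{(0,0),(1,2),(1,3)\},\qquad f_{i,t}(x)=-[x]_1,\qquad x_{i,1}=x^\circ .$$

**Theorem 3.** Let $k=\max_{t\le T}k_t$ and $N=\lfloor1/(8k\alpha)\rfloor$. For every $n$ and every network, Q-DOPFO satisfies

$$\mathbb E\,\mathbf{Regret}^j(T)\ge\frac{nT}2\Big(1-T(1-2^{-n})^N\Big).$$

*Proof.* Let $m_t=\max_i\|x_{i,t}-x^\circ\|_1$, and call round $t$ *low* if $m_t\le1/(2k)$. In a low round, every proposal lies in $x^\circ+\{0,1/k_t\}^2$. Only $x^\circ$ among these four points is feasible, so $y_{i,t}\in\{x^\circ,x_{i,t}\}$. Since $\|v-x^\circ\|_1\le4$ on $X$, we get $m_{t+1}\le m_t+4\alpha$.

In a low round, each agent proposes $x^\circ$ with probability at least $1-k_tm_t\ge1/2$. All agents therefore do so with conditional probability at least $2^{-n}$. In that case $m_{t+1}\le4\alpha$, and we call the round a *reset*.

We have $m_1=0$ and $4N\alpha\le1/(2k)$. The first round that is not low must therefore follow $N$ consecutive low rounds without a reset. By a union bound, this happens by time $T$ with probability at most $T(1-2^{-n})^N$. Each low round contributes at least $n/2$ to the regret. $\square$

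Take $k_t=\lceil t^{\xi/2}\rceil$ and $\alpha=T^{-\gamma}$. If $\xi<2\gamma$, then $N$ grows polynomially in $T$, and the regret is linear. Corollary 1 of [1] asserts sublinear regret whenever $\xi>\gamma$. For example, it asserts $\mathcal O(T^{0.6})$ for $\gamma=0.5$ and $\xi=0.9$. By Theorems 1(a) and 3, the correct threshold for this quantizer is $\xi=2\gamma$. With the same quantizer and the same parameters $\gamma=0.5$, $\xi=0.9$, the compensated variant has regret $\mathcal O(T^{0.55})$.

## V. CONCLUSIONS

Unbiasedness and variance do not determine how a quantizer behaves under an accept–reject safeguard. Among regular additive quantizers in dimension at least four, the worst-case cost on sufficiently large networks has exactly two possible orders, and elliptical symmetry decides between them. An error buffer improves on both orders and on the bound originally stated for Q-DOPFO. Our counterexamples do not affect that bound on instances where no proposal is ever rejected.

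The classification leaves open dimensions two and three, and networks with fewer than $n_0(\mu)$ agents. The body in Theorem 2(b) has width proportional to $\delta$. We do not know whether one fixed body can serve for all $\delta$, as the triangle does for the probabilistic quantizer.

## APPENDIX

### A. Proof of Lemma 1

Suppose $p_{i,t}=\sum_j[W_t]_{ij}(p_{j,t-1}+a_{j,t})$ with $p_{i,0}=0$. Then

$$p_{i,t}-\bar p_t=\sum_{l\le t}\sum_j\big([W_t\cdots W_l]_{ij}-\tfrac1n\big)a_{j,l}.$$

By (2), every seminorm therefore satisfies

$$\sum_{t\le T}\sum_i|p_{i,t}-\bar p_t|\le\frac{n\Gamma}{1-\sigma}\sum_{t\le T}\sum_i|a_{i,t}|.\tag{7}$$

*States.* The sequence $\hat x_{i,t}$ has this form, with $a_{i,1}=y_{i,1}$ and $a_{i,t}=\alpha(v_{i,t-1}-\hat x_{i,t-1})+e_{i,t}$ for $t\ge2$. Its average is $\bar y_t=\bar x_t+\bar e_t$, and $\bar y_t-\bar y_{t-1}=\bar a_t$. Also $\|x_{i,t+1}-\bar z_{t+1}\|\le\|\hat x_{i,t}-\bar z_t\|+2R\alpha$. With $\hat x_{i,0}=0$, (7) and the triangle inequality give

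$$\sum_{t\le T}\sum_i\mathbb E\big(\|\hat x_{i,t}-\hat x_{i,t-1}\|+\|\hat x_{i,t}-\bar z_t\|+\|x_{i,t}-\bar z_t\|\big)\le C\,\Xi.\tag{8}$$

*Gradients.* We use the seminorm $|g|_X=\max_{u,v\in X}\langle g,u-v\rangle\le2R\|g\|$. For $x,u\in X$, every loss $f$ satisfies

$$0\le f(x+\alpha(u-x))-f(x)-\alpha\langle\nabla f(x),u-x\rangle\le2GR^2\alpha^2.\tag{9}$$

Subtracting (9) for $f_{i,t}$ from (9) for $f_{i,t+1}$ gives

$$|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)|_X\le4f_t^{\sup}/\alpha+4GR^2\alpha.$$

This estimate is what removes $D_T$. It yields

$$\mathbb E|g_{i,t+1}-g_{i,t}|_X\le2R\big(\delta_{t+1}+\delta_t+G\,\mathbb E\|\hat x_{i,t+1}-\hat x_{i,t}\|\big)+4f_t^{\sup}/\alpha+4GR^2\alpha,$$

while $\mathbb E|g_{i,1}|_X\le2R(L+\delta_1)$. The average of $\hat g_{i,t}$ over the agents is $\bar g_t$. By (7) and (8), $\sum_{t,i}\mathbb E|\hat g_{i,t}-\bar g_t|_X\le C\,\Xi$.

With $\bar f_t=F_t/n$, we also have $\mathbb E\|\bar g_t-\nabla\bar f_t(\bar z_t)\|\le\delta_t+\frac Gn\sum_i\mathbb E\|\hat x_{i,t}-\bar z_t\|$. Hence $\Delta_t=\frac1n\sum_i|\hat g_{i,t}-\nabla\bar f_t(\bar z_t)|_X$ satisfies $\sum_t\mathbb E\Delta_t\le C\,\Xi$.

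*Descent.* Let $x_t^*$ minimize $\bar f_t$ on $X$, and put $\mathrm{gap}_t=\bar f_t(\bar z_t)-\bar f_t(x_t^*)$. Since $\langle\hat g_{i,t},v_{i,t}-x_t^*\rangle\le0$, convexity gives

$$\langle\nabla\bar f_t(\bar z_t),\bar v_t-\bar z_t\rangle\le\Delta_t-\mathrm{gap}_t.$$

We have $\bar z_{t+1}=\bar z_t+\alpha(\bar v_t-\bar z_t)$, so (9) implies

$$\mathrm{gap}_{t+1}\le(1-\alpha)\,\mathrm{gap}_t+\alpha\Delta_t+2GR^2\alpha^2+2f_t^{\sup}.$$

Summing and using $\mathrm{gap}_1\le2LR$ gives $\sum_t\mathbb E\,\mathrm{gap}_t\le C\,\Xi$. Finally, $\mathbf{Regret}^j(T)\le n\sum_t(\mathrm{gap}_t+L\|x_{j,t}-\bar z_t\|)$, and (8) applies. $\square$

### B. Proof of Lemma 2

Condition on $\|\omega\|=r>0$, so that $x+\omega$ is uniform on the boundary of $B=\mathbb B(x,r)$. If $X$ has empty interior, then $y=x$ almost surely. Otherwise $K=X\cap B$ is a convex body.

At almost every $u\in\partial K$, the outer unit normal $\nu(u)$ is unique. On $X\cap\partial B$ it equals $(u-x)/r$. On the rest of $\partial K$ it is an outer normal of $X$, so $\langle u-z,\nu(u)\rangle\ge0$. The divergence theorem for the field $u-z$ gives

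$$d\operatorname{vol}(K)=\int_{\partial K}\langle u-z,\nu(u)\rangle\ge\frac1r\int_{X\cap\partial B}\langle u-z,u-x\rangle .$$

The sphere has area $d\operatorname{vol}(B)/r$, and $\operatorname{vol}(K)\le\operatorname{vol}(B)$. Therefore $\mathbb E[\langle x+\omega-z,\omega\rangle\mathbf 1\{x+\omega\in X\}]\le r^2$. The claim follows from the identity

$$\|y-z\|^2-\|x-z\|^2=\big(2\langle x+\omega-z,\omega\rangle-\|\omega\|^2\big)\mathbf 1\{x+\omega\in X\}.\tag{10}$$

$\square$

### C. Proof of Lemma 3

We use standard facts about an even log-concave density $\rho$. It has a version that is positive and continuous on an open symmetric convex set $\Omega$, zero elsewhere, and at most $Ce^{-c\|x\|}$. Its restrictions to linear subspaces have the same properties. Two such functions that agree almost everywhere agree everywhere.

An affine subspace that meets $\Omega$ meets $\partial\Omega$ in a relatively null set. By dominated convergence, the restriction of $\rho$ to that subspace varies continuously under translation, in $L^1$ with any polynomial weight.

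*Step 1: a three-dimensional section.* We claim that on some three-dimensional subspace $H$, $\rho$ is not a function of any Euclidean norm. Suppose otherwise, and let $N$ be the norm with open unit ball $\{\rho>\rho(0)/2\}$. On every three-dimensional subspace, $N$ is then Euclidean and $\rho$ is a function of $N$. Any two vectors lie in such a subspace. So $N$ obeys the parallelogram law, and $\rho$ is a function of $N$ on $\mathbb R^d$. This makes $\mu$ elliptical, a contradiction.

*Step 2: an axis with nonlinear conditional mean.* Consider the law on $H$ with density proportional to $\rho|_H$. Give $H$ the inner product in which this law has identity covariance. For orthonormal coordinates $(w,s)\in\mathbb R^2\times\mathbb R$, define

$$\rho_0(w)=\int\rho(w,s)\,ds,\qquad\rho_1(w)=\int s\,\rho(w,s)\,ds .$$

Both functions are continuous on the open convex set $O=\{\rho_0>0\}$, vanish outside it, and decay exponentially. The first is even and the second is odd.

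If $\rho_1/\rho_0$ is linear on $O$, then it is zero, because $s$ and $w$ are uncorrelated. In that case $\mathbb E[s\,e^{\mathrm i\langle k,w\rangle}]=0$ for all $k$. If this held in every orthonormal frame, the characteristic function would have a radial gradient, and the law would be rotation-invariant. This argument, due to Eaton [16], would contradict Step 1. Fix a frame in which $\rho_1/\rho_0$ is not linear.

*Step 3: an ellipse that detects the nonlinearity.* Call a positive definite $2\times2$ matrix $M$ *admissible* if the ellipse $\{w^\top Mw=1\}$ lies in $O$. The admissible matrices form an open set. This set is connected, since $M$ and $M'$ are both joined to $M+M'$ by admissible segments. The corresponding ellipses cover $O\setminus\{0\}$.

Suppose $\rho_1/\rho_0$ agrees with a linear function $\phi_M$ on every such ellipse. If $M-M'$ is indefinite, the two ellipses share two linearly independent points, so $\phi_M=\phi_{M'}$. Given $M$, pick an admissible $M'$ with $M-M'$ indefinite. Indefiniteness persists under small changes of $M$, so $\phi_M$ is locally constant and hence constant. Then $\rho_1/\rho_0$ is linear on $O$, a contradiction.

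Change the $w$ coordinates so that an ellipse on which linearity fails is the boundary of the unit disc $D\subset O$. Replacing $s$ by $s-\langle k,w\rangle$ replaces $\rho_1$ by $\rho_1-\langle k,w\rangle\rho_0$. The matrix $\int_{\partial D}\rho_0\,ww^\top$ is invertible, so we can choose $k$ to arrange

$$\int_{\partial D}\rho_1(w)\,w=0.\tag{11}$$

The new $\rho_1$ is odd and not identically zero on $\partial D$. Fix $w_0\in\partial D$ with $\rho_1(w_0)<0$.

*Step 4: a cross-section with drift.* For a convex body $K\subseteq D$ and $y\in D$, define the axial and lateral drifts

$$a_K(y)=\int_{K-y}\rho_1(w)\,dw,\qquad\ell_K(y)=\int_{K-y}w\,\rho_0(w)\,dw .$$

Both are Lipschitz, and $a_D(0)=0$ and $\ell_D(0)=0$ by symmetry. The integrands are continuous near $\partial D$. Differentiating at $0$ and using (11), we get

$$a_D(y)=o(\|y\|),\qquad\langle y,\ell_D(y)\rangle=-\int_{\partial D}\rho_0(w)\langle w,y\rangle^2+o(\|y\|^2).$$

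For $y\ne0$, the symmetric set $(D-y)\cap(D+y)$ contributes nothing to $\ell_D(y)$. On the rest of $D-y$ we have $\langle w,y\rangle<0$. This remaining set contains a neighborhood of $-y/\|y\|$, where $\rho_0>0$. Hence $\langle y,\ell_D(y)\rangle<0$. The expansion at $0$ and compactness now give

$$\langle y,\ell_D(y)\rangle\le-c_3\|y\|^2\qquad(y\in D)$$

for some $c_3>0$.

Let $K$ be $D$ with a cap $E$ of area $\tau$, centered at $w_0$, cut off by a chord. Let $C_1$ bound $|\rho_1|$, $\|w\|\rho_0(w)$ and the Lipschitz constant of $a_D$. Put

$$\beta=\frac{2c_3|\rho_1(w_0)|}{C_1^2},\qquad V(y)=-\frac{\beta}{2\tau}\|y\|^2,\qquad\Lambda(y)=a_K(y)+\langle\nabla V(y),\ell_K(y)\rangle .$$

Writing $\|y\|=\tau r$, we have

$$\frac{\Lambda(y)}\tau\ge\frac{a_D(y)}\tau-\frac1\tau\int_{E-y}\rho_1+\beta(c_3r^2-C_1r).$$

The first two terms sum to at least $-C_1(r+1)$. The right side is therefore at least 1 for $r\ge r_1$, with $r_1$ independent of $\tau$.

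For $r\le r_1$, let $\tau\to0$. The first term tends uniformly to $0$, and the second, with its sign, tends uniformly to $|\rho_1(w_0)|$. The third is at least $-\beta C_1^2/(4c_3)=-|\rho_1(w_0)|/2$. We can thus fix $\tau$ so that $\Lambda\ge\Lambda_0>0$ on $K$.

*Step 5: thickening.* Extend to coordinates $(w,s,u)$ on $\mathbb R^d$ with $H=\{u=0\}$. Scale $u$ so that the density of $\mu$ at $u=0$ is the function used in Step 4. Let $p=(w,u)$, $P=K\times[-\varepsilon,\varepsilon]^{d-3}$ and $\nu=(2\varepsilon)^{d-3}$. Since $d\ge4$, we have $\nu\to0$ as $\varepsilon\to0$.

Let $x\in Z$ have $w$-coordinate $y$, and put $e_i=\omega_i\mathbf 1\{x+\omega_i\in Z\}$. By the continuity of sections noted above, as $\varepsilon\to0$ and uniformly in $x$,

$$\mathbb E(e_i)_s=\nu\big(a_K(y)+o(1)\big),\qquad\mathbb E(e_i)_w=\nu\big(\ell_K(y)+o(1)\big).$$

The acceptance probability is at most $C\nu$, and $\|(e_i)_w\|\le2$. Independence gives $\mathbb E\|\bar e_w\|^2\le C(\nu^2+\nu/n)$. Since $V$ is quadratic,

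$$\mathbb EU(x+\bar e)-U(x)=\mathbb E\bar e_s+\langle\nabla V(y),\mathbb E\bar e_w\rangle-\frac\beta{2\tau}\mathbb E\|\bar e_w\|^2\ge\nu\Big(\Lambda_0-o(1)-C\nu-\frac Cn\Big).$$

Fix $\varepsilon$ small and $n_0$ large, and take $\eta=\nu\Lambda_0/4$. $\square$

### D. Proof of Proposition 1

Let $s=\delta/\sqrt d$, let $\varphi$ be the density of $\mathcal N(0,s^2I)$, and let $p(x)$ be the acceptance probability at $x\in X$. The Gaussian isoperimetric inequality [21] implies

$$\int_{\partial X}\varphi(u-x)\ge\frac1s\sqrt{\frac2\pi}\,\min\{p(x),1-p(x)\}.$$

Suppose $\mathbb B(z,r')\subseteq X$, so that $\langle u-z,\nu(u)\rangle\ge r'$ on $\partial X$. Apply the divergence theorem on $X$ to the field $(u-z)\varphi(u-x)$, whose divergence is $(d-\langle u-z,u-x\rangle/s^2)\varphi(u-x)$. By (10), the safeguarded point $y$ satisfies

$$\mathbb E\|y-z\|^2\le\|x-z\|^2+2\delta^2-r's\,p(x)(1-p(x)).\tag{12}$$

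Let $\mathbb B(x_0,r)\subseteq X$. Since $s\le R$, $X$ contains the ball of radius $sr/R$ centered at $x+(s/R)(x_0-x)$. This center is within $2s$ of $x$. Hence $p(x)\ge p_0$ for some $p_0=p_0(d,R/r)>0$.

Put $\lambda=\delta/(R\sqrt\alpha)\le1$ and $z'_{i,t}=(1-\lambda)z_{i,t}+\lambda x_0$. Then $\mathbb B(z'_{i,t},\lambda r)\subseteq X$, and

$$x_{i,t+1}-z'_{i,t+1}=(1-\alpha)\sum_j[W_t]_{ij}(y_{j,t}-z'_{j,t})+\alpha\lambda(v_{i,t}-x_0).$$

Let $a_t=\frac1n\sum_i\mathbb E\|x_{i,t}-z'_{i,t}\|^2$, and let $\pi_t$ be the expected fraction of rejections in round $t$. Jensen's inequality and (12) give

$$a_{t+1}\le a_t+6\delta^2-\tfrac12\lambda rs\,p_0\,\pi_t,\qquad a_1\le4\delta^2/\alpha.$$

Summing and using $T\ge1/\alpha$, we obtain $\frac1T\sum_t\pi_t\le20R\sqrt{d\alpha}/(rp_0)$. $\square$
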